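\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm2e}

\newcommand{\ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mlow}{\underline{M}}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\title{Learning Optimal Active Sets:\\ A Short Proof of the Discovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization problem that is solved repeatedly with random inputs becomes cheaper once its likely active sets are known. Misra, Roald and Ng collect these sets by sampling. Their main theorem says that, with high probability, the rate at which new sets appear certifies the undiscovered probability mass at all times at once, so that their algorithm \emph{DiscoverMass} is correct. We give a self-contained proof of a few lines. It quotes no concentration inequality, uses no second-order expansion and optimizes no parameter. One expectation is computed exactly, and the AM--GM inequality is applied once. The proof allows shorter windows than the original statement and gives a smaller failure probability. We also show that the accompanying bound on the number of iterations is false as stated in the arXiv version, and we prove a corrected bound.
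\end{abstract}

\section{Introduction}

Operators of power grids and similar networks solve one optimization model many times as demand and supply change. Often only a few sets of constraints are ever likely to be binding at the optimum. \citet{MRN} find these \emph{active sets} by solving random instances until new ones become rare. A guarantee for such a procedure has to meet two requirements:
\begin{enumerate}
\item It must hold for every distribution of the inputs.
\item It must hold at a stopping time that is chosen from the data.
\end{enumerate}
Their main result meets both. It consists of a confidence bound that is uniform in time (their Theorem~1) and its consequence for the algorithm \emph{DiscoverMass} (their Theorem~2).\footnote{All statements about that paper refer to the arXiv version. We have not compared it with the journal text.} A guarantee for one fixed sample size was given earlier by \citet{Ng}.

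Our aim is to prove this result as simply as possible. The original proof, the only one we know of, conditions on the first $M$ samples, quotes a large deviation inequality for the binomial distribution, and sums the error probabilities over two ranges of $M$. The quoted inequality carries the difficulty. It can even be deduced back from the theorem (Section~\ref{sec:compare}), so its proof should be counted as part of the argument.

Many proofs of that inequality are available. \citet{Hoeffding} estimates the second derivative of a logarithmic moment generating function. Four of the five proofs surveyed by \citet{Mulzer}, and the proof of \citet{LL}, arrive at a relative entropy that must still be bounded by a quadratic. The fifth proof in the survey and the combinatorial proof of \citet{Kuszmaul} lose constant factors in the exponent, and these matter here. \citet[Section~2]{HH} and \citet{HarPeled} give very short arguments for fair coins. The shortest earlier route we know to the required constant is that of \citet{Maurer}, which bounds the exponential function by a quadratic Taylor polynomial and then optimizes a parameter.

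Our argument gives each sample a positive weight whose reciprocal has expectation exactly $1-\epsilon$. When a window of $W$ samples underestimates the undiscovered mass by more than $\epsilon$, its weights average less than $1+\epsilon$. By AM--GM, this has probability at most
\[
(1+\epsilon)^W(1-\epsilon)^W=(1-\epsilon^2)^W .
\]
The resulting exponent is twice the one used in the original proof. This margin removes the need to split the sum over $M$.

A neighbouring line of work estimates the undiscovered mass from the number of active sets seen exactly once. \citet{BS} do so using the Good--Turing bound of \citet{MS}. Their statistic and stopping rule differ from the ones considered here.

The paper makes three contributions:\\
(i) A short, self-contained proof of the uniform confidence bound, with a weaker hypothesis and a stronger conclusion (Theorem~\ref{thm:main}).\\
(ii) The full guarantee for \emph{DiscoverMass}, including termination, which the original proof does not address (Theorem~\ref{thm:alg}).\\
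(iii) As a by-product, a counterexample to the iteration bound in Theorem~3 of \citet{MRN}, and a corrected bound (Theorem~\ref{thm:low}).

We do not claim a new concentration inequality, since Hoeffding's bound is sharper and would also yield Theorem~\ref{thm:main}. The conditioning and the union bound are those of \citet{MRN}, and growing test samples with summable errors go back at least to \citet{Angluin}. Our argument is an instance of the exponential moment method, with the weight that is usual for the multiplicative Chernoff bound \citep{HR}. The simplification lies in finishing with AM--GM and in the summation this permits. We have not seen that step in print, although something so elementary may be folklore.

Section~\ref{sec:setting} describes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:numbers} evaluates the bounds and gives the counterexample, and Section~\ref{sec:conclusion} concludes.

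\section{Active Sets in Parametric Optimization}\label{sec:setting}

Consider the program
\begin{equation}\label{eq:opt}
\min_{x\in\mathbb{R}^n} f(x,\omega)\quad\text{subject to}\quad g_j(x,\omega)\le 0,\quad j=1,\dots,m,
\end{equation}
with a random input $\omega$. Assume that an optimum exists for each $\omega$, and break ties by a fixed rule. The \emph{optimal active set} $\ac^*(\omega)$ consists of the constraints that hold with equality at this optimum. It belongs to the finite family $\mathcal{B}$ of possible active sets.

Throughout, $\omega_1,\omega_2,\dots$ are independent copies of $\omega$, and $\ac_i=\ac^*(\omega_i)$. The proofs use only that $\ac_1,\ac_2,\dots$ are i.i.d.\ elements of a finite set. Logarithms are natural.

\section{Guarantees for learning relevant active sets}\label{sec:results}

The definitions and the algorithm in this section are due to \citet{MRN}.

\begin{defn}
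After $M$ samples, the \emph{observed} family is $\Ob_M=\{\ac_1,\dots,\ac_M\}$ and the \emph{unobserved} family is $\Un_M=\mathcal{B}\setminus\Ob_M$.
\end{defn}

\begin{defn}
A family $\mathcal{S}\subseteq\mathcal{B}$ has \emph{mass} $\pi(\mathcal{S})=\sum_{\ac\in\mathcal{S}}\p(\ac^*(\omega)=\ac)$.
\end{defn}

The mass $\pi(\Un_M)$ is unknown, and it is estimated from a window of later samples.

\begin{defn}
Given positive integers $M$ and $W$, let $X_i=1$ if $\ac_{M+i}\in\Un_M$ and $X_i=0$ otherwise. The \emph{rate of discovery} is $\Rd_{M,W}=(X_1+\dots+X_W)/W$.
\end{defn}

The main theorem says that this estimate is unlikely ever to be much too small.

\begin{thm}\label{thm:main}
Let $\epsilon>0$, $\Mlow>1$ and $\gamma=c\epsilon^2/2>1$. If the window sizes are fixed integers with
\begin{equation}\label{eq:window}
W_M\ \ge\ c\,\frac{\log\Mlow+\log M}{2}\qquad(M\ge1),
\end{equation}
then
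\begin{equation}\label{eq:strong}
\p\big(\pi(\Un_M)-\Rd_{M,W_M}>\epsilon\ \text{ for some }M\ge1\big)\ \le\ \frac{\gamma}{\gamma-1}\,\frac{1}{\Mlow^{\gamma}} .
\end{equation}
In particular, if $W_M\ge c\max\{\log\Mlow,\log M\}$ for all $M$, then
\begin{equation}\label{eq:original}
\p\big(\pi(\Un_M)-\Rd_{M,W_M}\le\epsilon\ \text{ for all }M\ge1\big)\ >\ 1-\frac{\gamma}{\gamma-1}\,\frac{1}{(\Mlow-1)^{\gamma-1}} .
\end{equation}
\end{thm}

Statement \eqref{eq:original} is Theorem~1 of \citet{MRN}, where the conditions $\gamma>1$ and $\Mlow>1$ are implicit. The proof is in Section~\ref{sec:proofmain}.

\subsection{The streaming algorithm}

The algorithm takes a tolerance $\alpha$ for the undiscovered mass, a margin $\epsilon\in(0,\alpha)$, a failure probability $\delta\in(0,1)$ and an exponent $\gamma>1$. The condition $\epsilon<\alpha$ is needed for the stopping test to be satisfiable.

\medskip
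\begin{algorithm}[H]
\KwData{$\alpha,\epsilon,\delta,\gamma$}
Set $c=2\gamma/\epsilon^2$ and $\Mlow=1+\big(\frac{\gamma}{\delta(\gamma-1)}\big)^{1/(\gamma-1)}$\;
\For{$M=1,2,\dots$}{
Set $W_M=\lceil c\max\{\log\Mlow,\log M\}\rceil$\;
Extend the sample to length $M+W_M$, solving \eqref{eq:opt} for each new input\;
\lIf{$\Rd_{M,W_M}<\alpha-\epsilon$}{\Return $\Ob=\Ob_M$}
}
\caption{DiscoverMass \citep{MRN}}
\end{algorithm}
\medskip

Let $T$ be the iteration at which it stops. One may also return the active sets seen in the last window, which can only increase $\pi(\Ob)$.

\begin{thm}\label{thm:alg}
DiscoverMass always terminates. With probability at least $1-\delta$, its output satisfies $\pi(\Ob)\ge1-\alpha$.
\end{thm}

This contains Theorem~2 of \citet{MRN}. It is proved in Section~\ref{sec:proofalg}.

\subsection{Running time on low-complexity systems}

This subsection is not needed for the main result.

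\begin{defn}
A system has \emph{low complexity} with parameters $(\alpha_0,K_0)$ if some family $I$ of at most $K_0$ active sets satisfies $\pi(I)>1-\alpha_0$.
\end{defn}

For such a system with $\alpha_0<\alpha$, Theorem~3 of \citet{MRN} asserts that
\begin{equation}\label{eq:false}
\p\Big(T<\frac{K_0\log2+\log(1/\delta_0)}{\alpha-\alpha_0}\Big)\ \ge\ 1-\delta-\delta_0 .
\end{equation}
Their argument shows that the undiscovered mass soon drops to $\alpha$. Stopping, however, requires a rate of discovery below $\alpha-\epsilon$, and Section~\ref{sec:counter} shows that \eqref{eq:false} can fail. A bound linear in $K_0$ does hold when $\alpha_0$ lies below the stopping threshold.

\begin{thm}\label{thm:low}
Suppose that the system has low complexity with parameters $(\alpha_0,K_0)$, and that $\eta=(\alpha-\epsilon-\alpha_0)/2>0$. For $\delta_0\in(0,1)$, put
\[
M_0=\Big\lceil\frac{K_0\log2+\log(1/\delta_0)}{\eta}\Big\rceil,\qquad
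N_0=\Big\lceil\frac{\log(1/\delta)}{\eta^2}\Big\rceil .
\]
Then $T<M_0+N_0$ with probability at least $1-\delta-\delta_0$.
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Fix $M$, write $W=W_M$ and $\Rd=\Rd_{M,W}$, and condition on the first $M$ samples. Then $X_1,\dots,X_W$ are independent Bernoulli variables with mean $p=\pi(\Un_M)$. Put $q=p-\epsilon$. The event to be bounded is $\Rd<q$, which is empty unless $q>0$.

For $q>0$, let $Y_i=1+\epsilon X_i/q$. This weight is $p/q$ with probability $p$ and is $1$ otherwise, so
\[
\E[1/Y_i]=q+(1-p)=1-\epsilon .
\]
If $\Rd<q$, the weights have average $1+\epsilon\Rd/q<1+\epsilon$, so $Y_1\cdots Y_W<(1+\epsilon)^W$ by AM--GM. Hence
\begin{equation}\label{eq:tail}
\p(\Rd<p-\epsilon)\ \le\ \E\Big[\frac{(1+\epsilon)^W}{Y_1\cdots Y_W}\Big]\ =\ (1-\epsilon^2)^W\ \le\ e^{-\epsilon^2W}.
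\end{equation}
By \eqref{eq:window}, the right side is at most $(\Mlow\,M)^{-\gamma}$, whatever the first $M$ samples were. Summing over $M$ gives \eqref{eq:strong}, because $\sum_{M\ge1}M^{-\gamma}\le1+\int_1^\infty x^{-\gamma}\,dx=\gamma/(\gamma-1)$.

Statement \eqref{eq:original} follows, since a maximum is at least an average and $\Mlow^{\gamma}>(\Mlow-1)^{\gamma-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:proofalg}

Since $\mathcal{B}$ is finite, every sequence $\ac_1,\ac_2,\dots$ eventually stops taking new values. From then on $\Rd_{M,W_M}=0<\alpha-\epsilon$, so $T$ is finite. The choice of $\Mlow$ makes the right side of \eqref{eq:original} equal to $1-\delta$. On the event in \eqref{eq:original}, we have $\pi(\Un_T)\le\Rd_{T,W_T}+\epsilon<\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

The first step is the union bound over subfamilies used by \citet{MRN}. A subfamily of $I$ with mass above $\eta$ is missed by the first $M_0$ samples with probability at most $e^{-\eta M_0}$. Therefore
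\[
\p\big(\pi(\Un_{M_0}\cap I)>\eta\big)\le2^{K_0}e^{-\eta M_0}\le\delta_0 .
\]
Condition on values of the first $M_0$ samples outside this event. Then $\pi(\Un_{M_0})<\alpha_0+\eta$.

Define $M_{j+1}=M_j+W_{M_j}$, and let $J$ be the first index with $M_J\ge M_0+N_0$. These numbers are not random. The windows used at iterations $M_0,\dots,M_{J-1}$ partition the next $N=M_J-M_0\ge N_0$ samples.

If $T\ge M_0+N_0$, the stopping test fails at each of these iterations. As $\Un_{M_j}\subseteq\Un_{M_0}$, the fraction of the $N$ samples that fall in $\Un_{M_0}$ is then at least
\[
\alpha-\epsilon=\alpha_0+2\eta>\pi(\Un_{M_0})+\eta .
\]
Thus the fraction that fall in $\Ob_{M_0}$ is below $\pi(\Ob_{M_0})-\eta$. The derivation of \eqref{eq:tail} applies to any i.i.d.\ Bernoulli variables and any positive margin. It bounds the conditional probability of this event by $e^{-\eta^2N}\le\delta$. \qed

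\subsection{Comparison with the earlier proof}\label{sec:compare}

The table compares Section~\ref{sec:proofmain} with the original argument, completed by the shortest earlier proof of the tail bound that we know. Both use conditioning, Markov's inequality, $1+x\le e^x$ and a union bound.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Original, with \citet{Maurer} & Section~\ref{sec:proofmain}\\
\hline
Moment of one sample & estimated by $e^{-x}\le1-x+x^2/2$ & exactly $1-\epsilon$\\
Source of $\epsilon^2$ & optimizing a quadratic & AM--GM and $(1+\epsilon)(1-\epsilon)$\\
Error at time $M$ & $\max\{\Mlow,M\}^{-\gamma}$ & $\Mlow^{-\gamma}M^{-\gamma}$\\
Summation & two ranges, then recombined & one series\\
\hline
\end{tabular}
\end{center}

No proof can avoid the tail bound, because \eqref{eq:original} implies it. To see this, fix $W$, $\epsilon$ and $p\in(0,1)$, and let $a$ be the probability that $W$ independent Bernoulli$(p)$ variables average less than $p-\epsilon$. Take two active sets with masses $p$ and $1-p$. For a large integer $k$, set $\Mlow=e^k$, $c=kW$ and $W_1=k^2W$, so that $\gamma=kW\epsilon^2/2$. With probability $(1-p)a^{k^2}$, the first sample gives the second active set and each of the next $k^2$ blocks of length $W$ has discovery rate below $p-\epsilon$. So \eqref{eq:original} gives
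\[
(1-p)\,a^{k^2}\le\frac{\gamma}{\gamma-1}\,(e^k-1)^{1-\gamma}.
\]
Taking $k^2$-th roots and letting $k\to\infty$ yields $a\le e^{-W\epsilon^2/2}$, the bound quoted in the original proof.

\section{Numerical examples}\label{sec:numbers}

We use the values from the experiments of \citet{MRN}: $\alpha=0.05$, $\epsilon=0.04$, $\delta=0.01$ and $\gamma=2$. They give $c=2500$, $\Mlow=201$ and $W_M\ge13259$. The numbers below are evaluations of proved bounds and involve no simulation.

\subsection{Size of the guarantee}

The original theorem bounds the failure probability by $0.01$. For the same algorithm, \eqref{eq:strong} gives $2/201^2<5\cdot10^{-5}$. This smaller bound remains valid for the shorter windows allowed by \eqref{eq:window}, which start at $W_1=6630$.

\subsection{A counterexample to the iteration bound}\label{sec:counter}

Let $\omega$ equal $0$ with probability $0.956$, and each of $1,\dots,44000$ with probability $10^{-6}$. The linear program
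\[
\min\ x\quad\text{subject to}\quad x\ge\mathbf{1}\{\omega=j\},\quad j=0,\dots,44000,
\]
has optimal active set $\{\omega\}$. It has low complexity with $K_0=1$ and $\alpha_0=0.045<\alpha$. With $\delta_0=0.01$, claim \eqref{eq:false} says that $T<200\log200<1060$ with probability at least $0.98$.

For every $M\le1060$, however, $\pi(\Un_M)\ge0.044-0.00106>0.04$. Stopping at $M$ therefore requires $\Rd_{M,W_M}<0.01<\pi(\Un_M)-0.03$. By \eqref{eq:tail} with margin $0.03$,
\[
\p(T\le1060)\ \le\ 1060\,e^{-0.0009\cdot13259}\ <\ 0.01 ,
\]
which contradicts \eqref{eq:false}.

\section{Conclusion}\label{sec:conclusion}

The main guarantee of \citet{MRN} follows, with improved constants, from one exact expectation, the AM--GM inequality and one series. The same estimate shows that their iteration bound must take the stopping threshold $\alpha-\epsilon$ into account, and that a bound linear in $K_0$ then holds. We have not tried to optimize the windows. Consecutive windows share almost all their samples, so a longer argument that uses this overlap might shorten them further.

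\end{document}
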